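\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\setlist{nosep}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sigm}{sigm}

\title{Descent to ridge: How gradient flow builds Lyapunov ridges on the decision boundaries of deep classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

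\begin{document}
\maketitle

\begin{abstract}
Trained deep classifiers often stretch their inputs most strongly at the decision boundary, so that the Finite-Time Maximum Lyapunov Exponent (FTMLE) of the hidden layers forms a ridge there. We prove that unregularized gradient flow on the cross-entropy builds this ridge, and we find its growth law. The setting is two classes that touch along a boundary realized by an encoder, followed by $K$ tanh layers of arbitrary widths. The admissible boundaries are dense among smooth closed hypersurfaces. For an open set of initializations, which includes explicit random ones with a nearly linear head, the boundary FTMLE of each of the $K$ layers is $(\log t)/(K+3)+O(1)$ at training time $t$. Away from the boundary it tends to $-\infty$. We obtain the profile of the ridge and show that the stretching direction becomes normal to the boundary. The risk decays as $t^{-(K+1)/(K+3)}$. We also prove a converse for any tanh network, any initialization, and any smooth boundary. A risk of order $t^{-\beta}$ with $\beta>1/3$ forces a hidden ridge, and $\beta$ gives a lower bound on how far back it extends. The trajectories above attain this bound at every layer.
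\end{abstract}

\section{Introduction}\label{sec:introduction}

A classifier that already labels nearly all inputs correctly keeps changing as training continues. Its boundary hardly moves, but its layers deform the inputs more and more. We determine where this process leads when the two classes touch.

Lyapunov exponents give a measure of the deformation. If the layer index is read as time, the FTMLE at an input is the largest rate at which a small perturbation grows through the layers. \citet{Storm2024} found that gradient training of deep tanh networks produces ridges of large hidden FTMLE along the class boundary, with stretching directions orthogonal to it. Related observations have been made for neural ODEs \citep{Wohrer2026} and for the metric induced by learned features \citep{Zavatone2023}.

\citet{Panahi2026} asked when such a ridge identifies the boundary, and how far back through the network it can be traced. For population-optimal Gaussian classifiers they computed the FTMLE of the probability and of the logit. For hidden layers they showed that a correct boundary need not carry a ridge. They then gave sufficient conditions for one and proposed a fine-tuning penalty that encourages those conditions. Their analysis leaves open whether ordinary training produces a hidden ridge.

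A second line of work describes the limits of gradient methods on finite separable data sets. It covers linear models \citep{Soudry2018}, deep linear networks \citep{Ji2019}, and homogeneous or nearly homogeneous networks \citep{Lyu2020,Cai2025}. Whole trajectories from small initialization are known for two-layer leaky ReLU networks on symmetric, linearly separable data \citep{Lyu2021}. These limit theorems rest on a positive margin, which touching classes do not have. The initial escape from the origin in deep nonlinear networks is studied by \citet{Rawal2026}, and a $t^{-1/3}$ learning curve for linear softmax models with sharp targets is derived by \citet{Liu2026}. We know of no earlier proof that gradient training creates a hidden Lyapunov ridge.

We give such a proof for tanh heads of any depth $K$ and any widths. The answer involves one scale, $g(t)\asymp t^{1/(K+3)}$. At hidden layer $k$, the expansion has a ridge of height $g^k$ and width $g^{-k}$ on the boundary. The reason is that the loss concentrates in a thin layer around the boundary. There, gradient descent on the risk becomes gradient \emph{ascent} on the Lyapunov exponent of the boundary, and every layer takes an equal share. Moreover, a neuron contributes most when its inflection set lies on the boundary. This gives a restoring force, absent in linear networks, which keeps the ridges of all neurons aligned while they narrow.

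We then show that fast learning requires a ridge. For any trajectory of any tanh network, a risk that decays like a power faster than $t^{-1/3}$ forces diverging hidden expansion at the boundary. The resulting lower bound is sharp at every depth.

Section~\ref{sec:framework} sets up the model. Section~\ref{sec:output} treats the training dynamics and the probability and logit endpoints. Section~\ref{sec:hidden} treats the hidden layers, and Section~\ref{sec:conclusions} concludes. All proofs are in the appendices.

\section{Mathematical framework}\label{sec:framework}

\textbf{Deep classifiers and their training.}
Let $\psi(x;\vartheta)\in\R^{d_0}$ be an encoder, smooth in the input $x\in\R^d$ and in its parameters $\vartheta$. A frozen encoder has no parameters. For $K\ge1$ and $L\coloneqq K+1$, the head is
\begin{equation}\label{eq:network}
 z_1=W_1\psi(x;\vartheta),\qquad h_k=\tanh z_k,\qquad z_{k+1}=W_{k+1}h_k,\qquad k=1,\dots,K,
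\end{equation}
where $W_k\in\R^{d_k\times d_{k-1}}$ and $d_L=1$. A constant coordinate of $\psi$ supplies a bias for the first layer of the head. The logit is $\ell=z_L$, and the probability is $p=\sigm(\ell)=(1+e^{-\ell})^{-1}$. For labels $Y\in\{-1,1\}$, all parameters $\theta=(\vartheta,W_1,\dots,W_L)$ follow
\begin{equation}\label{eq:flow}
 \dot\theta=-\nabla R(\theta),\qquad R(\theta)\coloneqq\E\,\phi\bigl(Y\ell(X)\bigr),\qquad \phi(s)\coloneqq\log(1+e^{-s}).
\end{equation}
We write $|\cdot|$ for Euclidean and Frobenius norms. The flow exists for all $t\ge0$, because $|\theta(t)-\theta(0)|^2\le tR(\theta(0))$.

\textbf{FTMLE at each endpoint.}
The expansion and the FTMLE at layer $k$ are
\[
 \Lambda_k(x)\coloneqq\sigma_1\bigl(Dh_k(x)\bigr),\qquad \lambda_k(x)\coloneqq\frac1k\log\Lambda_k(x),
\]
where $D$ is the derivative in $x$ and $\sigma_1$ is the largest singular value. The task-alignment ratio of \citet{Panahi2026} is $\chi\coloneqq|D\ell|/(|W_L|\Lambda_K)\in[0,1]$. All these quantities depend on the training time $t$.

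\subsection{Statistical and geometric setting}

\begin{assumption}[Touching classes]\label{ass:data}
There is a unit vector $w_\star$ such that $Y=\sgn r(X)$, where $r(x)\coloneqq w_\star^\top\psi(x;0)$. The input has a density $\rho$ with compact support $\Omega$, and $\rho$ is Lipschitz on a neighborhood of $\{r=0\}$. On the boundary $\B^\star\coloneqq\Omega\cap\{r=0\}$ we have $\nabla r\ne0$, and the measure $d\mu\coloneqq\rho\,|\nabla r|^{-1}dS$ is nonzero.
\end{assumption}

\begin{assumption}[No redundant features]\label{ass:features}
Let $\gamma(x)\coloneqq\nabla_\vartheta(w_\star^\top\psi)(x;0)$. If $y\perp w_\star$ and $y^\top\psi(\cdot\,;0)+\vartheta^\top\gamma=0$ holds $\mu$-almost everywhere, then $y=0$ and $\vartheta=0$.
\end{assumption}

Assumption~\ref{ass:features} holds for every hyperplane with $\psi=(x,1)$, and for every circle with the monomials of degree at most two. It also holds for ordinary trainable tanh layers.

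\begin{lemma}[Curved boundaries]\label{lem:encoder}
Let $d\ge2$ and $n\ge3$. Let $\psi$ have the coordinates $1$ and $T_i=\tanh(v_i^\top x+c_i)$ for $i=1,\dots,n$, and let $\vartheta$ be the displacement of all $v_i,c_i$ from their given values. Suppose that the $v_i$ span $\R^d$ and are linearly independent over $\mathbb Q$, and that each $T_i$ has a nonzero coefficient in $r$. Suppose also that Assumption~\ref{ass:data} holds and that some connected component of $\B^\star\cap\{\rho>0\}$ lies in no hyperplane. Then Assumption~\ref{ass:features} holds.
\end{lemma}

Shallow tanh networks are dense in $C^1$ on compact sets \citep{Hornik1990}, and the conditions on the coefficients are generic. Hence every smooth closed hypersurface inside a region of positive Lipschitz density is a $C^1$ limit of admissible boundaries.

\begin{definition}[Nearly linear initializations]\label{def:init}
Given base values $\bar W_1,\dots,\bar W_L,\bar\vartheta$ and $\eps,\delta>0$, define
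\begin{enumerate}[label=(\Roman*)]
\item \emph{small signal:} $W_1=\eps\bar W_1$, $W_k=\delta\bar W_k$ for $2\le k\le K$, $W_L=\bar W_L/\eps$, and $\vartheta=\eps\bar\vartheta$;
\item \emph{small weights:} $W_k=\delta\bar W_k$ for all $k$, with a frozen encoder.
\end{enumerate}
\end{definition}

In both cases every neuron of the head starts in the linear range of tanh. For an affine encoder, the initial FTMLE is therefore nearly constant in $x$, and there is no ridge.

\section{Input-to-probability and input-to-logit FTMLE under training}\label{sec:output}

Define
\begin{equation}\label{eq:g}
 c_\star\coloneqq\frac{\pi^2}{6}\,\mu(\B^\star),\qquad g(t)\coloneqq\bigl((K+3)\,c_\star t\bigr)^{1/(K+3)} .
\end{equation}

\begin{theorem}[Gradient flow on touching classes]\label{thm:dynamics}
Under Assumptions~\ref{ass:data} and~\ref{ass:features}, for every $K$ and all widths, there is an open set $\mathcal U$ of parameters with the following properties.
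\begin{enumerate}[label=(\alph*)]
\item For almost every $\bar W$ there is $\delta_0>0$ such that, for every $\delta<\delta_0$ and every $\bar\vartheta$, initialization \textup{(I)} lies in $\mathcal U$ for all sufficiently small $\eps$.
\item Suppose that the encoder is frozen and that the law of $\psi(X)$ is invariant under reflection in $w_\star^\perp$. For almost every $\bar W$ with $\bar W_L\cdots\bar W_1w_\star>0$, initialization \textup{(II)} lies in $\mathcal U$ for all sufficiently small $\delta$.
\item Every solution of \eqref{eq:flow} that starts in $\mathcal U$ satisfies, as $t\to\infty$,
\begin{equation}\label{eq:rates}
 R\sim c_\star g^{-L},\qquad |W_1-W_1w_\star w_\star^\top|+|\vartheta|=O(g^{-L}).
\end{equation}
The vectors $P_k\coloneqq W_k\cdots W_1w_\star$ satisfy $|P_k|\sim g^k$, and the entries of $u_k\coloneqq P_k/|P_k|$ stay away from zero. Moreover $u_L=1$, $W_1/g-u_1w_\star^\top\to0$, and $W_k/g-u_ku_{k-1}^\top\to0$ for $k\ge2$.
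\end{enumerate}
\end{theorem}

For Gaussian base weights, part (a) holds with probability tending to one as $\eps\to0$ and then $\delta\to0$. It requires no symmetry of the data. The sign condition in (b) can always be met by flipping the readout. The second estimate in \eqref{eq:rates} says that each first-layer neuron locks onto the boundary. High precision is needed here, because the later layers can amplify an error by $g^K$.

\begin{corollary}[Output profiles]\label{cor: output}
Along these solutions, uniformly on $\Omega$,
\begin{align*}
 g^{-L}Dp(x)&=\tfrac14\sech^2\!\bigl(\tfrac12g^Lr(x)\bigr)\nabla r(x)^\top+o(1),\\
 g^{-L}D\ell(x)&=\sum_iu_{K,i}^2\sech^2\!\bigl(u_{K,i}\,g^Kr(x)\bigr)\nabla r(x)^\top+o(1).
\end{align*}
The misclassified points and the learned boundary lie in the set where $|r|=o(g^{-L})$.
\end{corollary}

The first profile has the shape found by \citet{Panahi2026} for Gaussian classes, with a sharpness set by the training time. Their optimal cross-entropy logit has constant expansion. Here the trained logit has a ridge, which it inherits from the last hidden layer.

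\section{Moving backward in time: input-to-representation FTMLE}\label{sec:hidden}

\subsection{A ridge at every layer}

\begin{theorem}[Gradient flow creates hidden ridges]\label{thm:ridge}
Consider a solution starting in $\mathcal U$, and let $1\le k\le K$. As $t\to\infty$, uniformly for $x$ in compact sets,
\begin{align}
 g^{-k}Dh_k(x)&=\Bigl(u_{k,i}\sech^2\!\bigl(u_{k,i}\,g^kr(x)\bigr)\Bigr)_{i\le d_k}\nabla r(x)^\top+o(1),\label{eq:profile}\\
 \Lambda_k(x)&\le Cg^k\exp\bigl(-c\min\{g^k|r(x)|,\,g\}\bigr),\label{eq:tail}
\end{align}
where $c,C>0$ do not depend on $t$. Furthermore, the following hold.
\begin{enumerate}[label=(\roman*)]
\item \emph{Magnitude.} Uniformly for $b\in\B^\star$,
\[
 \lambda_k(b)=\frac{\log((K+3)c_\star t)}{K+3}+\frac{\log|\nabla r(b)|}{k}+o(1).
\]
On each compact subset of $\Omega\setminus\B^\star$, eventually $\lambda_k\le-c'\,t^{1/(K+3)}$ for some $c'>0$.
\item \emph{Direction.} On $\B^\star$, the leading right singular direction of $Dh_k$ tends to the normal, all other singular values are $O(g^{k-K-2})$, and $\chi\to1$.
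\item \emph{Crest.} On a short fixed normal segment centered at $b\in\B^\star$, the function $\lambda_k$ eventually has a unique maximizer. It is nondegenerate and lies at distance $o(g^{-k})$ from $b$.
\end{enumerate}
\end{theorem}

Thus training alone produces magnitude localization, normal alignment, and task alignment. The ridge is already present in the first layer of the head. The encoder converges by \eqref{eq:rates}, so its expansion stays bounded. The diverging ridge therefore extends back exactly to the layer that reads the linearly separating features.

\begin{remark}[Finite samples, finite steps, and label noise]
On a fixed time interval, trajectories and their Euler approximations depend continuously on the vector field. A ridge of any prescribed contrast is therefore also reached by gradient descent with a small enough step on a large enough sample. The same holds for the noisy posterior $\sigm(\alpha r)$ when $\alpha$ is large enough. We make no claim about $t\to\infty$ in these cases.
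\end{remark}

\subsection{The learning curve forces the ridge}

The next result needs no assumption on the initialization. It concerns a tanh network with $K$ hidden layers acting directly on $x$, with or without biases in any layer.

\begin{theorem}[Ridges along arbitrary trajectories]\label{thm:converse}
Let $X$ have bounded support $\Omega$. Let $\B_0$ be a compact smooth hypersurface patch with a tubular neighborhood on which the input density is bounded below and the label is $+1$ on one side and $-1$ on the other. Suppose that a solution of \eqref{eq:flow} has $R(\theta(t))=O(t^{-\beta})$ for some $0<\beta<1$.

Then, for each $\kappa>0$, there are $c,C>0$ such that the following holds for large $t$. For all $b\in\B_0$ outside a set of area $\kappa$, the normal segment of length $Ct^{-\beta}$ centered at $b$ meets the learned boundary and contains a point $x$ with
\begin{equation}\label{eq:converse}
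 \Lambda_k(x)\ge c\,t^{\,\beta-(K+1-k)(1-\beta)/2},\qquad k=1,\dots,K.
\end{equation}
In contrast, $\operatorname{vol}\{x\in\Omega:\Lambda_k(x)>M\}\le C/M$ for all $t$ and all $M>0$. Necessarily $\beta\le(K+1)/(K+3)$.
\end{theorem}

The last $j$ hidden layers thus carry a diverging ridge whenever $\beta>j/(j+2)$. The theorem does not exclude other thin ridges elsewhere. For $\beta=(K+1)/(K+3)$, the exponent in \eqref{eq:converse} is $k/(K+3)$. With $\psi=(x,1)$, the trajectories of Theorem~\ref{thm:dynamics} therefore have the largest possible decay exponent, and they attain \eqref{eq:converse} at every layer. With the encoder of Lemma~\ref{lem:encoder} counted as one more hidden layer, \eqref{eq:converse} is again attained at every layer.

\section{Conclusions}\label{sec:conclusions}

When classes touch, cross-entropy rewards expansion across their boundary, and gradient flow distributes this expansion over the available layers. Theorems~\ref{thm:dynamics} and~\ref{thm:ridge} show that the outcome is a Lyapunov ridge in every layer of the head, with an explicit height, width, and profile. No geometric penalty or other regularization is involved. Theorem~\ref{thm:converse} shows that ridges are necessary for fast decay of the risk, so a learning curve alone can certify them.

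The existence results have limits. They concern two classes and a head without biases after its first layer. A trainable encoder must start near parameters that realize the boundary, and we do not prove that $\mathcal U$ contains typical initializations of standard scale. Removing these restrictions remains open.

\newpage
\appendix

\section{Geometric preliminaries and proof for curved boundaries}

Let $\norm f_\mu$ be the $L^2(\mu)$ norm, and let $\norm f$ be the $C^1$ norm on a fixed large ball containing $\Omega$. Let $\mathcal E$ be the space of functions $y^\top\psi(\cdot\,;0)+\vartheta^\top\gamma$ with $y\perp w_\star$. It is finite dimensional, and by Assumption~\ref{ass:features} the norms $\norm\cdot_\mu$, $\norm\cdot$, and $|y|+|\vartheta|$ are equivalent on it.

Near $\B^\star$, the flow of $\nabla r/|\nabla r|^2$ gives coordinates $(b,r)$ with $b\in\{r=0\}$. In these coordinates the density of $X$ is Lipschitz in $r$ and gives $\mu$ at $r=0$. Substituting $v=Gr$ shows that, for large $G$ and uniformly over kernels with $|\mathsf k(v)|\le Ce^{-|v|/2}$,
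\begin{equation}\label{eq:layer}
 \E\bigl[\mathsf k(Gr)f\bigr]=\frac1G\int_\R\mathsf k(v)\,dv\int f\,d\mu+O\bigl(G^{-2}\norm f\bigr).
\end{equation}
The logarithms of $\phi$, $|\phi'|$, and $\phi''$ are $1$-Lipschitz. Also,
\begin{equation}\label{eq:integrals}
 \int_\R\phi''=1,\qquad \int_\R|v\,\phi'(|v|)|\,dv=\frac{\pi^2}6,\qquad
 \int_\R\phi\bigl((v+c)\sgn v\bigr)\,dv=\frac{\pi^2}6+\frac{c^2}2 .
\end{equation}
The last identity follows by differentiating in $c$, since $\phi(-c)-\phi(c)=c$.

\begin{proof}[Proof of Lemma~\ref{lem:encoder}]
We use the theorem of \citet{Ax1971}: if analytic germs $y_1,\dots,y_n$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y,e^y)$ has transcendence degree over $\mathbb C$ at least $n$ plus the rank of their Jacobian. Restrict $y_i=2(v_i^\top x+c_i)$ to an analytic chart of the given component. A rational relation modulo constants would put the chart, and by analyticity the component, in a hyperplane. The Jacobian has rank $d-1$. So the $d+n$ functions $(x,T)$ have transcendence degree at least $d+n-1$. Their prime ideal of polynomial relations thus has height at most one. It contains the irreducible polynomial $r=w_0+\sum_iw_iT_i$, so $r$ generates it.

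A function in Assumption~\ref{ass:features} has the form
\[
 \sum_il_i(x)(1-T_i^2)+y_0+\sum_iy_iT_i,
\]
with affine $l_i$ that all vanish only if $\vartheta=0$. If this function vanishes on the chart, it is divisible by $r$. Its quadratic part in $T$ then equals $(\sum w_iT_i)(\sum m_i(x)T_i)$ for some polynomials $m_i$. There are no mixed terms, so $m_i/w_i=-m_j/w_j$ for all $i\ne j$. Since $n\ge3$, all $m_i$ vanish, and so do all $l_i$. Then $y$ is a multiple of $w_\star$, and hence $y=0$.
\end{proof}

\section{Boundary-layer expansion of the risk}\label{app:layer}

Split the parameters orthogonally into a \emph{chain} $A=(A_1,\dots,A_L)$ and a \emph{transverse part} $\xi=(U,\vartheta)$, where
\[
 A_1\coloneqq W_1w_\star,\qquad U\coloneqq W_1-A_1w_\star^\top,\qquad A_k\coloneqq W_k\quad(k\ge2).
\]
With empty products equal to $1$, set
\[
 P_k=A_k\cdots A_1,\qquad Q_k\coloneqq(A_L\cdots A_{k+1})^\top,\qquad G\coloneqq P_L=Q_k^\top P_k,\qquad \Pi_k\coloneqq\prod_{j\le k}|A_j| .
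\]
Thus $\nabla_{A_k}G=Q_kP_{k-1}^\top$ and $G\le\Pi_L$. When $\xi=0$, the logit expansion on the boundary is $|G||\nabla r|$, and $\ell=F(r)$ for an odd function $F$ determined by $A$. Since $|\tanh z-z|\le|z|^3$,
\begin{equation}\label{eq:nearlinear}
 |F(y)-Gy|\le K\,\Pi_L|y|\max_{1\le k\le K}(\Pi_ky)^2 .
\end{equation}
The linearized effect of $\xi$ is described by the \emph{offsets}
\[
 \zeta_1\coloneqq U\psi(\cdot\,;0)+A_1\vartheta^\top\gamma,\qquad \zeta_{k+1}\coloneqq A_{k+1}\zeta_k,\qquad
 e\coloneqq\zeta_L,\qquad Z^2\coloneqq\sum_{k=1}^L\norm{\zeta_k}_\mu^2 .
\]
Their coordinates belong to $\mathcal E$. Hence
\begin{equation}\label{eq:coercive}
 \norm{\zeta_1}_\mu\asymp|U|+|A_1||\vartheta|,\qquad |G||\vartheta|\le C\norm e_\mu .
\end{equation}
Finally, let $a\coloneqq|A_L|$, $\nu\coloneqq\min\{1,|A_1|\}$, $\eta\coloneqq1/(100L)$, and $\omega\coloneqq G^\eta$. A parameter with $G>0$ is \emph{$M$-regular} if
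\begin{enumerate}[label=(R\arabic*)]
\item $|A_k|\ge1/M$ for $k\ge2$, $\Pi_L\le MG$, and $G\le Ma^L$;
\item $F(y)\ge M^{-1}\min\{Gy,a\}$ for $0\le y\le\max_\Omega|r|$;
\item $|\xi|\le\nu\omega/G$;
\item $\norm e_\mu\le\omega^{-2}$.
\end{enumerate}
In this appendix, constants and the meaning of ``$G$ large'' depend only on $M$, the architecture, and the data distribution.

\begin{lemma}[Expansion]\label{lem:expansion}
At an $M$-regular parameter with $G$ large,
\begin{align}
 GR&=c_\star+\tfrac12\norm e_\mu^2+O(\omega^{-50}),\label{eq:E1}\\
 -G\,\nabla_{A_k}R&=c_\star\nabla_{A_k}\log G+O\bigl(\omega^{-1}/|A_k|\bigr),\label{eq:E2}\\
 G\,\langle\nabla_\xi R,\xi\rangle&=\norm e_\mu^2+\frac{\pi^2}3\sum_{k\le K}\sum_i\frac{Q_{k,i}P_{k,i}}G\norm{\zeta_{k,i}}_\mu^2
 +O\Bigl(\frac{Z^2}\omega+\frac ZG+\frac1{G^2}\Bigr).\label{eq:E3}
\end{align}
\end{lemma}

\begin{proof}
Consider the parameters $(A,s\xi)$ for $0\le s\le1$, and put $J(s)\coloneqq R(A,s\xi)$. Primes on $J$, $z_k$, and $\ell$ denote derivatives in $s$. Let $D_k$ be the diagonal matrix with entries $\sech^2z_{k,i}$, and let $\tilde Q_k\coloneqq\partial\ell/\partial h_k$. Then
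\begin{gather}
 J''=\E\bigl[\phi''(Y\ell)\,\ell'^2+\phi'(Y\ell)\,Y\ell''\bigr],\notag\\
 \ell''=\sum_{k\le K}\sum_i\tilde Q_{k,i}\tanh''(z_{k,i})\,z_{k,i}'^2+(D_1\tilde Q_1)^\top z_1''.\label{eq:second}
\end{gather}
Conditions (R1) and (R3) give
\begin{equation}\label{eq:sizes}
 a^{-1}\le C\omega^{-100},\qquad \Pi_k\le CG/a\quad(1\le k\le K),\qquad \norm{\zeta_k}\le C\omega\Pi_k/G .
\end{equation}
By Taylor's formula for the encoder,
\begin{equation}\label{eq:encodererror}
 \norm{z_1-A_1r-s\zeta_1}+\norm{z_1'-\zeta_1}+\norm{z_1''}\le C|\vartheta|\,\omega\Pi_1/G .
\end{equation}

\emph{Away from the boundary.}
Throughout $\Omega$, the chain rule gives $|z_k'|\le C\omega\Pi_k/G$. Hence $|\ell'|\le C\omega$ and $|\ell''|\le C\omega^2$. Also $|\nabla_{A_k}\ell|\le CG/|A_k|$. Let $\mathcal L\coloneqq\{G|r|\le\omega^2\}$. Outside $\mathcal L$, condition (R2) gives
\begin{equation}\label{eq:far}
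 Y\ell\ge F(|r|)-C\omega\ge c\,\omega^2 .
\end{equation}
This region contributes $O(G^{-10})$ to $J$, $J'$, $J''$, and $|A_k|\nabla_{A_k}R$. From now on, expectations are restricted to $\mathcal L$.

\emph{Pointwise estimates in $\mathcal L$.}
Here $|z_k|\le C\omega^2\Pi_k/G\le C\omega^2/a$ for $k\le K$. Induction over the layers gives
\begin{equation}\label{eq:pointwise}
 z_k,\ h_k=P_kr+s\zeta_k+O(\omega^{-50}\Pi_k/G),\qquad
 \tilde Q_k,\ D_k\tilde Q_k=Q_k+O(\omega^{-50}G/\Pi_k).
\end{equation}
In particular,
\begin{equation}\label{eq:logitlayer}
 \ell=Gr+se+O(\omega^{-50})=Gr+O(\omega^{-2}).
\end{equation}
Iterating $z_{k+1}'-\zeta_{k+1}=A_{k+1}D_k(z_k'-\zeta_k)+A_{k+1}(D_k-I)\zeta_k$ yields
\begin{equation}\label{eq:telescoping}
 z_k'-\zeta_k=\frac{\partial z_k}{\partial z_1}(z_1'-\zeta_1)+\sum_{j<k}S_{kj}\zeta_j,
 \qquad S_{kj}\coloneqq\frac{\partial z_k}{\partial h_j}(D_j-I).
\end{equation}
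We have $|S_{kj}|\le C(\Pi_k/\Pi_j)(\omega^2\Pi_j/G)^2\le C\omega^4/a$. By \eqref{eq:encodererror} and \eqref{eq:coercive}, the first term in \eqref{eq:telescoping} is at most $C\omega|\vartheta|\le C\omega Z/G$. Therefore
\begin{equation}\label{eq:firstderivative}
 z_k'=\zeta_k+O(\omega^{-50}Z),\qquad k\le L.
\end{equation}

\emph{Integration across the boundary.}
By \eqref{eq:logitlayer}, replacing $Y\ell$ by $G|r|$ changes $\phi'$ and $\phi''$ by factors $1+O(\omega^{-2})$. So $\E|\phi'|+\E\phi''\le C/G$, and \eqref{eq:layer}--\eqref{eq:integrals} give
\begin{align}
 G\,\E[\phi''(Y\ell)f]&=\textstyle\int f\,d\mu+O(\omega^{-2}\norm f),\label{eq:I1}\\
 G\,\E[\phi'(Y\ell)Yf]&=O(\omega^{-2}\norm f),\label{eq:I2}\\
 -G^2\,\E[\phi'(Y\ell)Yrf]&=\tfrac{\pi^2}6\textstyle\int f\,d\mu+O(\omega^{-2}\norm f).\label{eq:I3}
\end{align}

At $s=1$ and in the coordinates $(b,r)$, equation \eqref{eq:logitlayer} reads $\ell=Gr+e(b)+O(\omega^{-50})$. Integrating first in $r$ with the last identity of \eqref{eq:integrals} proves \eqref{eq:E1}.

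For \eqref{eq:E2}, take $s=1$ and write $h_0\coloneqq w_\star^\top\psi(\cdot\,;\vartheta)=r+\zeta_0$, so that $\norm{\zeta_0}\le C\omega/G$. By \eqref{eq:pointwise},
\[
 \nabla_{A_k}\ell=Q_k(P_{k-1}r+\zeta_{k-1})^\top+O(\omega^{-48}/|A_k|).
\]
Apply \eqref{eq:I3} to the term containing $r$. Apply \eqref{eq:I2} to $Q_k\zeta_{k-1}^\top$, whose $C^1$ norm is at most $C\omega/|A_k|$. This gives \eqref{eq:E2}.

\emph{The transverse derivative.}
At $s=0$ we have $\ell=F(r)$ and $z_1'=\zeta_1$, and the $S_{Lj}$ are bounded even functions of $r$. By \eqref{eq:telescoping}, $J'(0)$ is a sum of terms of the form \eqref{eq:layer}, with odd kernels and with coordinates of the $\zeta_j$ as test functions. Hence $J'(0)=O(Z/G^2)$.

For $0\le s\le1$, equations \eqref{eq:firstderivative} and \eqref{eq:I1} give $G\,\E[\phi''\ell'^2]=\norm e_\mu^2+O(\omega^{-2}Z^2)$. Since $\tanh''z=-2z+O(|z|^3)$, equations \eqref{eq:second}, \eqref{eq:pointwise}, and \eqref{eq:firstderivative} give
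\[
 \ell''=-2\sum_{k\le K}\sum_iQ_{k,i}\bigl(P_{k,i}r+s\zeta_{k,i}\bigr)\zeta_{k,i}^2+Q_1^\top z_1''+O\bigl(\omega^{-40}(Z^2+Z/G)\bigr).
\]
By \eqref{eq:I3}, the terms containing $r$ contribute to $GJ''$ the double sum in \eqref{eq:E3}, up to $O(\omega^{-2}Z^2)$. The other two terms satisfy $\norm{Q_{k,i}\zeta_{k,i}^3}\le C\omega Z^2$ and $\norm{Q_1^\top z_1''}\le C\omega Z/G$. By \eqref{eq:I2}, they contribute $O(Z^2/\omega+Z/G)$. Now $\langle\nabla_\xi R,\xi\rangle=J'(0)+\int_0^1J''\,ds$ proves \eqref{eq:E3}.
\end{proof}

Introduce the time $\tau$ with $d\tau=(c_\star/G)\,dt$. At regular parameters with $G$ large, \eqref{eq:E2} becomes the ascent equation
\begin{equation}\label{eq:ascent}
 \frac{dA_k}{d\tau}=\nabla_{A_k}\log G+O\bigl(\omega^{-1}/|A_k|\bigr).
\end{equation}
We have $\langle A_k,\nabla_{A_k}\log G\rangle=1$ and $1\le|A_k||\nabla_{A_k}\log G|\le M$. It follows that
\begin{equation}\label{eq:growth}
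 \frac{d|A_k|^2}{d\tau}=2+O(\omega^{-1})\in[1,3],\qquad \frac{d\log G}{d\tau}\asymp\sum_k|A_k|^{-2}.
\end{equation}

The next lemma keeps the logit offset small. Its use of the product $GR$ is modeled on the normalized margin of \citet{Lyu2020}.

\begin{lemma}[Barrier]\label{lem:barrier}
Suppose that \textup{(R1)--(R3)} hold and $G$ is large on a time interval. If
\begin{equation}\label{eq:settled}
 \norm e_\mu<\omega^{-2}\qquad\text{and}\qquad GR<c_\star+\omega^{-5}
\end{equation}
at its start, then \eqref{eq:settled} holds throughout.
\end{lemma}

\begin{proof}
Consider the first time of failure. There \eqref{eq:E1} gives $\norm e_\mu^2\le3\omega^{-5}<\omega^{-4}$. So it is the second inequality that fails, and then $\norm e_\mu^2=2\omega^{-5}+O(\omega^{-50})$. By \eqref{eq:sizes}, the hidden offsets are $O(\omega^{-99})$. Thus \eqref{eq:E3} gives $G\langle\nabla_\xi R,\xi\rangle\ge\omega^{-5}$, and (R3) gives $|\nabla R|\ge\omega^{-6}/\nu$. Since $|\nabla G|\le CG/\nu$ and $R\le C/G$,
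\[
 \frac d{dt}\bigl(GR-\omega^{-5}\bigr)\le-|\nabla R|\bigl(G|\nabla R|-C/\nu\bigr)<0 .
\]
This is impossible at a first time of failure.
\end{proof}

\section{Proofs for the training dynamics}

\subsection{The attracting set}

A chain is \emph{positive} if all its entries are positive. Its \emph{spread} $H(A)$ is then the largest ratio of two entries in a common row or column of some $A_k$. Ratios of entries of $P_k$, and of $Q_k$, are at most $H(A)$.

A positive chain satisfying (R1) also satisfies (R2) after $M$ is enlarged. Indeed, \eqref{eq:nearlinear} and $\Pi_k\le CG/a$ give $F(y)\ge Gy/2$ for $0\le Gy\le ca$, and $F$ is increasing.

Changing the signs of all weights into and out of one neuron is an isometry that preserves $R$ and every $\Lambda_k$. We use such sign changes freely.

\begin{lemma}[Spread]\label{lem:spread}
Let $A(t)$ be positive. Suppose that each $A_k$ is either constant or satisfies $\dot A_{k,ij}=v\,Q_{k,i}P_{k-1,j}(1+\kappa_{k,ij})$, where $v(t)>0$ and $|\kappa_{k,ij}|\le\kappa(t)\le1/2$. Then, for almost every $t$,
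\[
 \frac d{dt}\log H(A)\le4\kappa\sum_{k,i,j}\frac d{dt}\log A_{k,ij}.
\]
\end{lemma}

\begin{proof}
Take a pair of entries attaining the spread, say $A_{k,ij}=H(A)A_{k,i'j}$. Since $Q_{k,i}\le H(A)Q_{k,i'}$, their logarithmic velocities without the errors satisfy $x\le x'$. So the logarithm of their ratio has derivative at most $2\kappa x'\le4\kappa\,\frac d{dt}\log A_{k,i'j}$. For two entries of a row, use $P_{k-1}$ in place of $Q_k$.
\end{proof}

We also use the balancedness argument for linear networks \citep{Arora2018,Ji2019}. Put $u_0\coloneqq1$. Suppose that $A_{k+1}^\top A_{k+1}-A_kA_k^\top=o(|A_1|^2)$ for $1\le k<j$ along a family of chains. Then
\begin{equation}\label{eq:balanced}
 |P_k|\sim|A_1|^k,\qquad A_k/|A_1|-u_ku_{k-1}^\top\to0\qquad(k\le j).
\end{equation}
To see this, note that every limit point of $(A_1,\dots,A_j)/|A_1|$ is exactly balanced and begins with a unit vector. By induction, its matrices have the stated rank-one form.

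For $H>1$, let $\mathcal T_H$ be the open set of parameters whose chain is positive and which satisfy \eqref{eq:settled} and
\[
 H(A)<H,\qquad g_0<|A_k|<2a\quad(1\le k\le L),\qquad G|\xi|<\omega .
\]
Here $g_0=g_0(H)\ge1$ is a large constant, fixed in the next proof. Define $\mathcal U$ as the set of parameters whose trajectory enters some $\mathcal T_H$, up to sign changes. It is open by continuous dependence on initial conditions.

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}(c)]
Start in $\mathcal T_H$, and consider the maximal interval on which its defining inequalities hold with the spread bound relaxed to $2H$. On this interval the parameter is $M$-regular with $M=M(H)$. Also, $G$ is large if $g_0$ is large. We show that none of the inequalities can fail.

By \eqref{eq:growth}, the quantities $G$, $|A_k|$, and $4a^2-|A_k|^2$ increase. Lemma~\ref{lem:barrier} preserves \eqref{eq:settled}. Each entry of $\nabla_{A_k}\log G$ is comparable to $1/|A_k|$. So all entries increase, and Lemma~\ref{lem:spread} applies to \eqref{eq:ascent} with $\kappa=C/\omega$. Since $\omega\ge cA_{k,ij}^\eta$ and $A_{k,ij}\ge cg_0$ for every entry, the total increase of $\log H(A)$ is at most $Cg_0^{-\eta}<\log2$.

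Finally, $Q_{k,i}P_{k,i}/G\ge c$, and $Z\ge c|\xi|$ by \eqref{eq:coercive}. Hence \eqref{eq:E3} and Young's inequality give
\[
 \frac{d|\xi|^2}{d\tau}\le-c|\xi|^2+CG^{-2}.
\]
By \eqref{eq:growth}, $d\log G/d\tau\le Cg_0^{-2}$. For large $g_0$, the function $y=G^2|\xi|^2$ therefore satisfies $dy/d\tau\le-cy/2+C$. So $y$ never exceeds the larger of its initial value and $2C/c$, and it stays below $\omega^2$. All inequalities thus persist, and $|\xi|=O(1/G)$.

If $\tau$ stayed bounded, so would $G$, and $d\tau/dt$ would be bounded below. Hence $\tau\to\infty$, $\omega\to\infty$, and $|A_k|^2\sim2\tau$. The main terms of \eqref{eq:ascent} cancel in the $\tau$-derivative of $A_{k+1}^\top A_{k+1}-A_kA_k^\top$, which is therefore $O(\omega^{-1})$. So \eqref{eq:balanced} applies, and $G\sim(2\tau)^{L/2}$. Integrating $dt=G\,d\tau/c_\star$ gives $(2\tau)^{(L+2)/2}\sim(L+2)c_\star t$. That is, $\sqrt{2\tau}\sim g$. The risk asymptotics follow from \eqref{eq:E1}, and the spread bound keeps the entries of $u_k$ away from zero.
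\end{proof}

\subsection{Entering the attracting set}

\begin{lemma}[Sign alignment]\label{lem:align}
Consider the chain flow $\dot B_k=\nabla_{B_k}G(B)$ in either of two forms:
\begin{enumerate}[label=(\roman*)]
\item $B_L$ is frozen and $B_1(0)=0$;
\item all matrices move and $G(B(0))>0$.
\end{enumerate}
For almost every choice of the free initial matrices, the moving matrices diverge in norm on the maximal interval of existence, and the ratios of their norms tend to one. After sign changes, the chain is positive from some time on, with nonincreasing spread.
\end{lemma}

\begin{proof}
The function $G$ is nondecreasing. In case (i), $Q_1(0)\ne0$ almost surely. So in both cases $G>0$ at positive times. Every moving matrix satisfies $\frac d{dt}|B_k|^2=2G$, which proves the claims about norms.

The differences $B_{k+1}^\top B_{k+1}-B_kB_k^\top$ of moving matrices are conserved, so \eqref{eq:balanced} applies to them. In case (i), the columns of $B_K-B_K(0)$ are multiples of $B_L^\top$. Together with $G>0$, this gives $u_K\to B_L^\top/|B_L|$. In both cases, therefore, $B_k/|B_k|-u_ku_{k-1}^\top\to0$ for all $k\le L$, with $u_0=u_L=1$.

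Give the free initial matrices the standard Gaussian law, conditioned on $G>0$ in case (ii). This law and the flow are invariant under orthogonal changes of basis in the hidden layers. At the time when $|B_1|=|B_1(0)|+n$, each $u_k$ with $1\le k\le K$ is thus uniform on its sphere. Hence the probability that every $B_{k,ij}$ has the sign of $u_{k,i}u_{k-1,j}\ne0$ at that time tends to one as $n\to\infty$. So almost surely the chain is positive at some time, after sign changes. From then on its entries are nondecreasing, and Lemma~\ref{lem:spread} applies with $\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}(a)]
\emph{Step 1: a reference path.}
Let $B$ solve flow (i) of Lemma~\ref{lem:align} from $(0,\delta\bar W_2,\dots,\delta\bar W_K,\bar W_L)$, and let $q\coloneqq Q_1(B(0))\ne0$. The direction $B_1/|B_1|$ extends continuously to $q/|q|$ at time zero. After sign changes, $B$ is positive at some time $T_1$, with spread less than some $H$. On $(0,T_1]$, the ratio $\Pi_L/G$ is bounded by some $M_0$.

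Changing $\delta$ only rescales time and multiplies $B_1,\dots,B_K$ by a common factor. So $H$ and $M_0$ do not depend on $\delta$, and $|B_k|\le C_0\delta$ for $k\le K$ up to time $T_1$. By \eqref{eq:nearlinear}, for all small $\delta$, every chain with $\Pi_L\le2M_0G$ and $|A_k|\le2C_0\delta$ for $k\le K$ satisfies $F(y)\ge Gy/2$ on $[0,\max_\Omega|r|]$. Fix such a $\delta$, and continue $B$ to a time $T\ge T_1$ at which $|B_k|>g_0(H)$ for all $k\le K$.

Call $A$ \emph{close} to a point of this path if $(A_1,\dots,A_K,\eps A_L)$ and $A_1/|A_1|$ are within a small fixed distance of $B$ and $B_1/|B_1|$. Close chains satisfy (R1) and (R2) with one constant $M$ for all small $\eps$. Here (R2) follows from the choice of $\delta$ before $T_1$, and from positivity afterward. Close chains also satisfy
\begin{equation}\label{eq:close}
 \nu\asymp|A_1|\asymp\eps G .
\end{equation}
Below, constants may depend on the path and on the base values, but not on $\eps$ or on the number $G_1$ chosen next.

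\emph{Step 2: an initial phase of logistic regression.}
Use the variables $V=W_1/\eps$ and $\eps W_L$ in place of $W_1$ and $W_L$, and the time $t'=t/\eps^2$. The logit is then smooth up to $\eps=0$, where the head is linear. On bounded $t'$-intervals, all these variables except $V$ move by $O(\eps^2)$. The variable $V$ converges to $\bar W_1+q\,(w-w(0))^\top/|q|^2$, where
\[
 \frac{dw}{dt'}=-|q|^2\nabla\mathcal R(w),\qquad w(0)=\bar W_1^\top q,\qquad \mathcal R(w)\coloneqq\E\,\phi\bigl(Yw^\top\psi(X;0)\bigr).
\]
Write $w=Gw_\star+y$ with $y\perp w_\star$. We claim that there are times at which $G$ is arbitrarily large and $|y|\le G^{-1/2}$.

First, $dG/dt'=|q|^2\,\E[|\phi'||r|]>0$. If $y\ne0$, then $y^\top\psi$ is nonzero at some boundary point of positive density, so it has the wrong sign on one side of that point. By compactness, $\mathcal R(w)\ge c|y|-C|G|$. If $G$ were bounded, $w$ would be bounded too, and $dG/dt'$ would be bounded below. Thus $G\to\infty$.

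For large $G$, formula \eqref{eq:layer} gives $|\nabla_y\mathcal R|\le CG^{-2}$ at $y=0$, and $\nabla_y^2\mathcal R\succeq(c/G)I$ for $|y|\le1$. By convexity, the radial derivative of $\mathcal R$ in $y$ is at least $cG^{-3/2}$ whenever $|y|\ge G^{-1/2}$. Suppose that $|y|>G^{-1/2}$ at all late times. Then $|y|$ decreases and is bounded, so $dG/dt'\le CG^{-2}$ and $G\le Ct'^{1/3}$. This gives $d|y|/dt'\le-ct'^{-1/2}$, which is impossible. The claim follows.

Choose such a time, with $G=G_1$ large. For small $\eps$, the true trajectory then has $G=G_1+o(1)$ and
\[
 A_1=\eps\bigl(G_1q/|q|^2+O(1)\bigr),\qquad |\xi|\le C\eps,\qquad \norm e_\mu\le CG_1^{-1/2}.
\]
Its chain is close to $B(0)$, and (R3) holds strictly by \eqref{eq:close}. Condition \eqref{eq:settled} holds by \eqref{eq:E1}.

\emph{Step 3: following the path.}
From this moment, use the time $\tau'$ with $d\tau'=d\tau/(\eps G)$, starting at zero. Consider the maximal subinterval of $[0,T]$ on which $A$ is close to $B(\tau')$ and (R3) holds. On it, $G$ increases and Lemma~\ref{lem:barrier} preserves \eqref{eq:settled}. By \eqref{eq:ascent}, the chain $(A_1,\dots,A_K,\eps A_L)$ solves the equation of $B$ with error $O(G_1^{-\eta}+\eps^2)$. By Gr\"onwall's inequality, it stays within $C(G_1^{-\eta}+\eps G_1)$ of $B$.

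The direction of $A_1$ also stays arbitrarily near that of $B_1$. For small $\tau'$, both its initial value and its velocity lie in a narrow cone around $q$. For later $\tau'$, the norm $|B_1|$ is bounded below. So closeness cannot fail if $G_1$ is large and then $\eps$ is small.

It remains to check (R3). The hidden offsets are at most $C|\xi|$, so \eqref{eq:E3} gives $d|\xi|^2/d\tau\le C|\xi|^2+CG^{-2}$. The elapsed $\tau$-time is bounded. By \eqref{eq:growth} and \eqref{eq:close},
\[
 \int G^{-2}\,d\tau\le C\eps^2\int\frac{d|A_1|^2}{|A_1|^2}\le C\eps^2\log G .
\]
Hence $|\xi|\le C\eps\sqrt{\log G}$. For large $G_1$, this is strictly less than $\nu\omega/G\asymp\eps\omega$. The trajectory therefore reaches $\tau'=T$. At that time its chain is positive, $H(A)<H$, $|A_k|>g_0(H)$ for all $k$, and $a\asymp1/\eps$. So it lies in $\mathcal T_H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}(b)]
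As in \citet{Lyu2021}, we follow the trajectory from the origin along an invariant set. The head is odd and the reflection reverses $Y$, so $R(A,-U)=R(A,U)$. Hence the set $\{U=0\}$ is invariant.

\emph{Step 1: every positive chain with $U=0$ belongs to $\mathcal U$.}
At such a point, all neurons have the sign of $r$, and every partial derivative of $R$ in $A$ is negative. So all entries increase, and they stay above a positive constant. Since $z\sech^2z\le\tanh z$ for $z\ge0$, the squared norm of the weights entering a neuron grows no faster than that of the weights leaving it. In particular, $|A_k|^2\le a^2+C$, and row $i$ of $A_K$ has norm at most $CA_{L,i}$. If $a$ were bounded, the chain would converge to a positive critical point, and there is none. Thus $a\to\infty$. Eventually $|A_k|<2a$ and $ca\le G\le(2a)^L$.

For $1\le k<K$ we have $Q_{k,i}\ge ca$, so $P_{k,i}\le CG/a$. For $k=K$ we have $G\ge A_{L,i}P_{K,i}$ and $G\ge ca|P_{K-1}|$, so
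\[
 P_{K,i}/G\le\min\{1/A_{L,i},\ CA_{L,i}/a\}\le Ca^{-1/2}.
\]
Hence all hidden preactivations in $\mathcal L$ are $O(\omega^{-48})$. All terms in the forward and backward passes have one sign, so linearizing tanh causes only relative errors $O(\omega^{-96})$ there. Outside $\mathcal L$, monotonicity gives $Y\ell\ge\omega^2/2$, and $|\partial\ell/\partial A_{k,ij}|\le Q_{k,i}P_{k-1,j}|r|$. By \eqref{eq:layer},
\[
 \frac{dA_{k,ij}}{d\tau}=\frac{Q_{k,i}P_{k-1,j}}G\bigl(1+O(\omega^{-1})\bigr).
\]
So $d|A_k|^2/d\tau\to2$ for every $k$, and all the norms diverge. Since $\omega\ge cA_{k,ij}^\eta$, Lemma~\ref{lem:spread} bounds the spread by some $H-1$. Now \eqref{eq:E1} applies with $e=0$, and the trajectory enters $\mathcal T_H$.

\emph{Step 2: leaving the origin.}
By symmetry, $\E[Y\psi]=2mw_\star$ with $m\coloneqq\E|r|/2$. So the smooth function $R-\log2+mG$ vanishes to order $L+2$ at the origin. It is also even in $U$. Therefore, near the origin,
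\begin{equation}\label{eq:origin}
 \dot A_k=m\,Q_kP_{k-1}^\top+O(|\theta|^{L+1}),\qquad |\dot U|\le C|\theta|^L|U| .
\end{equation}
Divide the parameters by $\delta$ and multiply time by $m\delta^{L-2}$. As $\delta\to0$, the chain converges to flow (ii) of Lemma~\ref{lem:align} on compact subintervals of its interval of existence, and $U/\delta$ stays bounded. After sign changes, the true trajectory thus reaches a positive chain with $|A_1|\asymp\delta$, with spread less than some $H$, and with norms within a factor $2$ of one another. At that time $|U|\le C_1|A_1|$. The constants do not depend on $\delta$.

Put $y=|A_1|$. Consider the interval on which the spread is at most $2H$, the norms are within a factor $3$, $|U|\le2C_1y$, and $y\le y_0$ for a small constant $y_0$. By \eqref{eq:origin}, all entries increase, Lemma~\ref{lem:spread} applies with $\kappa=Cy^2$, and $\frac d{dt}|A_k|^2=2mG(1+O(y^2))$. In particular, $\dot y\asymp y^{L-1}$. The logarithmic growth rates of $H(A)$ and $|U|$ are at most $Cy^L\le Cy\dot y$. If $y_0$ is small, the interval can therefore end only at $y=y_0$. At that time $|U|=O(\delta)$, and $A$ lies in a compact set of positive chains that does not depend on $\delta$. By Step 1 and the openness of $\mathcal U$, this point is in $\mathcal U$ for small $\delta$. Hence so is the initial point.
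\end{proof}

\section{Proofs for the FTMLE results}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
After sign changes, all entries of the chain are comparable to $g$. Let $z_k^0(r)$ be the preactivation obtained by setting $\xi=0$. By \eqref{eq:rates}, the function $z_1-A_1r$ and each of its $x$-derivatives are $O(g^{1-L})$ on compact sets. Hence $z_k-z_k^0(r)=O(g^{k-L})=o(1)$ for $k\le K$.

Since $\tanh z\ge c\min\{z,1\}$ for $z\ge0$, induction gives $|z^0_{k,i}(r)|\ge c\min\{g^k|r|,g\}$. We have
\begin{equation}\label{eq:jacobian}
 Dh_k=D_kA_k\cdots A_2D_1\bigl(A_1w_\star^\top+U\bigr)D\psi .
\end{equation}
Bounding the factor $D_k$ with $\sech^2z\le4e^{-2|z|}$ proves \eqref{eq:tail}.

Where $g^k|r|\le S$ for a fixed $S$, we have $z_j\to0$ for $j<k$ and $z_k=g^kr\,u_k+o(1)$. Then \eqref{eq:jacobian} and $|P_k|\sim g^k$ give \eqref{eq:profile}. Where $g^k|r|>S$, both matrices in \eqref{eq:profile} are eventually $O(e^{-cS})$. Letting $S\to\infty$ proves the uniform statement.

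Part (i) and the normal direction in (ii) follow from \eqref{eq:profile} and \eqref{eq:tail}. Deleting $U$ from \eqref{eq:jacobian} leaves a matrix of rank one. So the other singular values are $O(g^{k-1}|U|)=O(g^{k-K-2})$. Since $D\ell=W_LDh_K$ and $W_L/g-u_K^\top\to0$, equation \eqref{eq:profile} gives $\chi\to1$ on $\B^\star$.

For (iii), let $n$ be the unit normal at $b$ and consider $v\mapsto g^{-k}Dh_k(b+g^{-k}vn)$. On bounded intervals, its derivatives of every order are bounded uniformly in $t$. Along any sequence of times on which $u_k$ tends to a limit $u$, it therefore converges in $C^2$ to the rank-one profile in \eqref{eq:profile}. The leading singular value of the limit is simple and equals
\[
 |\nabla r(b)|\Bigl(\sum_iu_i^2\sech^4\bigl(u_i|\nabla r(b)|v\bigr)\Bigr)^{1/2}.
\]
This function has a unique maximum at $v=0$, where its second derivative is negative. By \eqref{eq:tail}, maximizers on the segment have bounded $v$. So they tend to zero, and eventually there is exactly one, which is nondegenerate.
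\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: output}]
Multiply \eqref{eq:profile} for $k=K$ by $W_L/g=u_K^\top+o(1)$ to obtain the logit profile. In $\mathcal L$ we have $g^K|r|\to0$, and $\ell=Gr+o(1)$ by \eqref{eq:logitlayer}. Outside $\mathcal L$ we have $Y\ell\to\infty$ by \eqref{eq:far}. The remaining claims follow from $G\sim g^L$ and $Dp=\frac14\sech^2(\ell/2)D\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Since $\dot R=-|\dot\theta|^2$, the Cauchy--Schwarz inequality gives
\[
 \int_T^{2T}|\dot\theta|\,dt\le\sqrt{T\,R(\theta(T))}\le CT^{(1-\beta)/2}.
\]
Summing over dyadic intervals gives $|\theta(t)|\le Ct^{(1-\beta)/2}$ for $t\ge1$.

For $b\in\B_0$, let $I(b)$ be the integral of the loss along the normal segment of the tubular neighborhood. Then $\int_{\B_0}I\,dS\le CR$. By Markov's inequality, $I(b)<\phi(1)\Delta$ outside a set of area $\kappa$, where $\Delta=Ct^{-\beta}/\kappa$. For such $b$ and large $t$, each side of the normal contains a point within distance $\Delta$ at which $Y\ell>1$. Between these two points the logit vanishes somewhere, and $|D\ell(x)|\ge1/\Delta$ at some point $x$. Since tanh is $1$-Lipschitz,
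\[
 1/\Delta\le|D\ell(x)|\le|\theta|^{K+1-k}\Lambda_k(x).
\]
This proves \eqref{eq:converse}. The same inequality with $k=0$ and $\Lambda_0=1$ gives $\beta\le(K+1)/(K+3)$.

Along any line, the neurons, ordered by layer, form a Pfaffian chain: the derivative of each is a polynomial in itself and the earlier ones. The length of the chain and the degrees depend only on the architecture. By the theorem of \citet{Khovanskii1991}, the number of nondegenerate zeros of a polynomial in such a chain is bounded in terms of these data and the degree of that polynomial. So each neuron takes almost every value in $(-1,1)$ a bounded number of times. Its total variation along the line is therefore bounded independently of the weights. Integrating over lines parallel to the coordinate axes gives $\int_\Omega\Lambda_k\,dx\le C$, and Markov's inequality gives the volume bound.
\end{proof}

\end{document}
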